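# Exact asymptotics of joint moderate deviations of empirical and bootstrap measures

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 60F10, 62G09.

*Key words and phrases.* Moderate deviations, exact asymptotics, bootstrap, empirical measure.

**Abstract.** The moderate deviation principle for the empirical measure and its bootstrap version determines their joint probabilities up to a factor $\exp\{o(nb_n^2)\}$. We determine them up to a factor $1+o(1)$. For finitely many square integrable functions with nonsingular covariance matrix, we prove an integro-local formula on cubes with side of order $(nb_n^2)^{-1}$, and we show that it holds whenever the logarithmic principle does. The ratio of the two sample sizes is arbitrary, and the distribution need not be smooth. For square integrable Hilbert space valued functions satisfying a tail condition, we find the exact asymptotics for sets defined by finitely many smooth inequalities and having finitely many nondegenerate dominating points. Differentiable functionals and omega-square statistics serve as examples.

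**1. Introduction.** Let $X_1,\dots,X_n$ be independent observations with values in a measurable space $(S,\Im)$, and let $\hat P_n$ be their empirical measure. Draw $m$ points independently from $\hat P_n$ and denote their empirical measure by $P_m^*$. The bootstrap uses the fluctuations of $P_m^*$ around $\hat P_n$ to imitate those of $\hat P_n$ around the true distribution $P$. Its behaviour at small significance levels is thus a question about the moderate deviations of this pair of differences.

Ermakov (2004, Theorems 2.1 and 2.2) proved the moderate deviation principle (MDP) for the pair when $m/n\to\nu>0$, also under alternatives approaching $P$. The deviations have size $b_n$, where $b_n\to0$, $nb_n^2\to\infty$ and $b_{n+1}/b_n\to1$. The topology is generated by the functions $f$ such that
$$\lim_{n\to\infty}(nb_n^2)^{-1}\log\big(nP(|f|>b_n^{-1})\big)=-\infty. \tag{1.1}$$
Ermakov (2012) returned to this theorem and gave an example showing that its zone cannot be widened much. Large deviations of bootstrap measures were studied by Chaganty (1997) and by Trashorras and Wintenberger (2014). Gamboa, Klein and Prieur (2012) obtained large and moderate deviation principles for sums conditioned on an integer valued sum. All these results are logarithmic.

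Relative errors are known for the conditional law of the bootstrap mean given the data; see Robinson and Skovgaard (1998), Wood (2000) and Dasgupta (2010). Those results hold on typical samples, whereas a joint deviation forces the sample to be atypical. For ordinary sums in Hilbert space, Einmahl and Kuelbs (2004) found nonlogarithmic asymptotics for open convex sets in the zone $nb_n^3\to0$. We know of no exact asymptotics for the joint law considered here.

We remove the logarithms from Ermakov's theorem. For square integrable vector functions with nonsingular covariance, Theorem 2.1 gives two-sided bounds with factors $1+o(1)$ for all bounded Borel sets of normalized deviations. Theorem 2.2 gives an asymptotic equality for regular, not necessarily convex, sets in Hilbert space. Both use a tail condition that is weaker than (1.1) in Ermakov's setting and makes sense for every $m$. Theorem 2.3 recovers the MDP from the same estimates. Theorem 2.4 shows that, in the setting of Theorem 2.1, the MDP fails if the tail condition fails. So the exact formula requires nothing beyond the validity of the logarithmic one. It also reveals effects that the MDP cannot detect, such as the dependence between the two deviations (Example 3.1).

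Several of our tools are classical. We write the multinomial law as a conditioned Poisson law and invert a Fourier transform, as in Holst (1981). We combine Cramér's change of measure with an integro-local theorem, as in Stone (1967) and Borovkov and Mogulskii (1998), using the test functions of Breiman (1968). The localization in Section 5 follows the Laplace method of Bolthausen (1986); see also Albeverio and Liang (2005). Necessary tail conditions for the MDP of ordinary sums are due to Ledoux (1992) and Eichelsbacher and Löwe (2003); see also Arcones (2003). The main technical step here is Lemma 4.3. It is local in finitely many directions and in the Poisson total, gives Gaussian bounds in the remaining directions, and is uniform in $m/n$.

Below, $C$ and $\kappa$ are positive constants that may change from line to line, and $\chi(A)$ is the indicator of $A$. We write $\mathbf E[\xi;A]$ for $\mathbf E[\xi\chi(A)]$. Inequalities between vectors are coordinatewise. The index $n$ is often dropped.

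**2. Main Results.** Fix sequences $m=m_n$ and $a=a_n$ such that
$$a\to\infty,\qquad b=(a/n)^{1/2}\to0,\qquad c=(a/m)^{1/2}\to0, \tag{2.1}$$
and put $\lambda=m/n$. Thus $a=nb^2$ and $\lambda c^2=b^2$. Nothing else is assumed about these sequences. To cover alternatives, we let the observations have a law $P_n$ depending on $n$.

Let $f$ be a measurable function on $S$ with values in a separable Hilbert space $\mathcal H$. Put $\mathcal E=\mathcal H\oplus\mathcal H$ and
$$Z_n=\Big(b^{-1}\int f\,d(\hat P_n-P_n),\ \ c^{-1}\int f\,d(P_m^*-\hat P_n)\Big)\in\mathcal E.$$

**A.** The law of $f$ under $P_n$ converges weakly to its law under $P$. The integrals $\int\|f\|^2dP_n$ are finite and converge to $\int\|f\|^2dP<\infty$.

For $P_n=P$ this only says that $f$ is square integrable. Let $\Sigma$ be the covariance operator of $f$ under $P$, and let $\Gamma=\Sigma\oplus\Sigma$. Define
$$I(z)=\sup_{w\in\mathcal E}\{\langle w,z\rangle-\tfrac12\langle w,\Gamma w\rangle\},\qquad I(\Omega)=\inf_{z\in\Omega}I(z).$$
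The level sets of $I$ are compact. The MDP for $Z_n$ states that, for all Borel sets $\Omega$,
$$-I(\mathrm{int}\,\Omega)\le\liminf a^{-1}\log\mathbf P(Z_n\in\Omega)\le\limsup a^{-1}\log\mathbf P(Z_n\in\Omega)\le-I(\mathrm{cl}\,\Omega). \tag{2.2}$$

Let $X$ have law $P_n$, and let $N$ be an independent Poisson variable with mean $\lambda$. With $f_n=f-\int f\,dP_n$, put
$$D=c(N-\lambda),\quad W=(bf_n(X),Df_n(X)),\quad V=(W,D),\quad Y=(b+|D|)\|f(X)\|.$$

**B.** $\displaystyle\lim_{n\to\infty}\ \sup_{1\le y\le a}\ y^{-1}\log\big(b^{-2}\,\mathbf P(Y>y)\big)=-\infty.$

**Remark 2.1.** By Lemma 4.1, B holds for every bounded $f$. Under A, it also holds if
$$\liminf m/n>0\quad\text{and}\quad\lim_{K\to\infty}\limsup_{n\to\infty}a^{-1}\log\big(nP_n(\|f\|>K/b)\big)=-\infty. \tag{2.3}$$
The tail requirement in (2.3) is strictly weaker than (1.1); see Example 3.4.

The exact exponent is the Legendre transform of a truncated cumulant function. For $\theta\in\mathcal E\oplus\mathbb R$ and $z\in\mathcal E$ define
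$$L_n(\theta)=b^{-2}\log\mathbf E\big[e^{\langle\theta,V\rangle};\|V\|\le a\big],\qquad I_n(z)=\sup_\theta\{\langle\theta,(z,0)\rangle-L_n(\theta)\}.$$
Write $\Omega^{r}$ for the open $r$-neighbourhood of $\Omega$. Write $\Omega^{-r}$ for the set of centres of the open balls of radius $r$ contained in $\Omega$.

**Theorem 2.1.** *Let $\mathcal H=\mathbb R^d$, let $\Sigma$ be nonsingular, and assume* A *and* B. *Then $I_n\to I$ uniformly on bounded sets. Put*
$$p_n(z)=\Big(\frac a{2\pi}\Big)^{d}\frac{\exp\{-aI_n(z)\}}{\det\Sigma}.$$
*For all $R,\delta>0$, uniformly over the cubes $\Delta=z+[0,\delta/a)^{2d}$ with $\|z\|\le R$,*
$$\mathbf P(Z_n\in\Delta)=(1+o(1))\int_\Delta p_n. \tag{2.4}$$
*Consequently, uniformly over all Borel subsets $\Omega$ of the ball $\{\|z\|\le R\}$,*
$$(1-o(1))\int_{\Omega^{-\delta/a}}p_n\ \le\ \mathbf P(Z_n\in\Omega)\ \le\ (1+o(1))\int_{\Omega^{\delta/a}}p_n. \tag{2.5}$$

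**Remark 2.2.** In (2.5) the sets $\Omega^{\mp\delta/a}$ take the place of the interior and the closure in (2.2). Some such change of $\Omega$ is unavoidable, since $Z_n$ may be discrete.

In infinite dimension we consider sets of the following kind.

**C.** The maps $T_n,T:\mathcal E\to\mathbb R^k$, $k\ge1$, are twice continuously Fréchet differentiable. Uniformly on bounded sets, $T_n\to T$ together with the first two derivatives. The infimum of $I$ over $\Omega=\{T\ge0\}$ is finite and is attained on a finite set $\mathcal M$. At each $z\in\mathcal M$, with $\ell=T'(z)$:

*i.* $T(z)=0$, the matrix $\ell\Gamma\ell^*$ is nonsingular, and $z=\Gamma\ell^*\mu$ with $\mu_1,\dots,\mu_k>0$;

*ii.* the operator $Q=\langle\mu,T\rangle''(z)$ satisfies $\langle h,Qh\rangle<2I(h)$ whenever $h\ne0$ and $\ell h=0$.

These are the usual nondegeneracy conditions for a constrained minimum. Let $\Xi_0$ be a centred Gaussian vector with covariance
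$$\Gamma_0=\Gamma-\Gamma\ell^*(\ell\Gamma\ell^*)^{-1}\ell\Gamma. \tag{2.6}$$

**Theorem 2.2.** *Assume* A, B *and* C. *For each $z\in\mathcal M$ and all large $n$, the system*
$$\nabla L_n\big(T_n'(z_n)^*\mu_n,\,u_n\big)=(z_n,0),\qquad T_n(z_n)=0 \tag{2.7}$$
*has a unique solution $(z_n,\mu_n,u_n)$ in a small fixed neighbourhood of $(z,\mu,0)$, and this solution tends to $(z,\mu,0)$. Moreover,*
$$\mathbf P(T_n(Z_n)\ge0)=(1+o(1))\sum_{z\in\mathcal M}\frac{\mathbf E\exp\{\frac12\langle\Xi_0,Q\Xi_0\rangle\}}{(2\pi a)^{k/2}\det(\ell\Gamma\ell^*)^{1/2}\,\mu_1\cdots\mu_k}\,\exp\{-aI_n(z_n)\}, \tag{2.8}$$
*and the expectations are finite.*

Let $\Phi$ be a set of real measurable functions containing all the bounded ones. Let $\Lambda_{0\Phi}$ consist of the finite signed measures $G$ with $G(S)=0$ that integrate every $f\in\Phi$. The maps $G\mapsto\int f\,dG$, $f\in\Phi$, generate the $\tau_\Phi$-topology and a $\sigma$-field on $\Lambda_{0\Phi}$. Put $\rho_0^2(G)=\frac12\int(dG/dP)^2dP$ if $G\ll P$, and $\rho_0^2(G)=\infty$ otherwise.

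**Theorem 2.3.** *i. Under* A *and* B, *the MDP* (2.2) *holds in the norm topology of $\mathcal E$.*

*ii. Suppose that every $f\in\Phi$ satisfies* A *and* B. *Then $\big(b^{-1}(\hat P_n-P_n),\,c^{-1}(P_m^*-\hat P_n)\big)$ satisfies the MDP for measurable subsets of $\Lambda_{0\Phi}^2$, in the $\tau_\Phi$-topology, with speed $a$ and rate function $\rho_0^2(G_1)+\rho_0^2(G_2)$.*

**Remark 2.3.** In Ermakov (2004), $P_n=P+bH_n$ with $H_n\to H$, $m/n\to\nu>0$, and $\Phi\subset L_2(P)$ (see (4.1) there). Then $P_n\to P$ setwise, and assumption A1 of that paper gives $\limsup\int f^2dP_n\le\int f^2dP$. Hence our A holds. Condition (1.1) and assumption B1 of that paper give (2.3). Theorems 2.1 and 2.2 of that paper therefore follow from part *ii* by shifting one coordinate by $H_n$ and rescaling the other. Our exact formulas apply under the same hypotheses.

**Theorem 2.4.** *Let $\mathcal H=\mathbb R^d$, let $\Sigma$ be nonsingular, and assume* A. *If* B *fails, then the upper bound in* (2.2) *fails for some closed half-space. Hence, in this setting, the MDP* (2.2) *by itself implies* (2.4) *and* (2.5), *and under* C *it implies* (2.8).

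We do not claim that B is necessary in infinite dimension.

**3. Examples.** Throughout this section $P_n=P$.

**Example 3.1. The mean.** Let $m=n$. Let $f$ be real and satisfy (1.1), with $\mathbf Ef=0$, $\mathbf Ef^2=1$ and $\mathbf E|f|^5<\infty$. Put $m_j=\mathbf Ef^j$ and
$$\mathcal A=\Big\{\int f\,d\hat P_n\ge b\Big\},\qquad\mathcal A^*=\Big\{\int f\,d(P_n^*-\hat P_n)\ge b\Big\}.$$
We claim that
$$\frac{\mathbf P(\mathcal A\cap\mathcal A^*)}{\mathbf P(\mathcal A)\mathbf P(\mathcal A^*)}=\exp\Big\{\frac{m_3}2nb^3+O(nb^4)+o(1)\Big\}, \tag{3.1}$$
$$\frac{\mathbf P(\mathcal A^*)}{\mathbf P(\mathcal A)}=\exp\Big\{\frac{m_4-1}8nb^4+O(nb^5)+o(1)\Big\}. \tag{3.2}$$
Thus, if $m_3\ne0$, the two events are asymptotically independent in the sense of ratios exactly when $nb^3\to0$. If $m_4>1$, the bootstrap tail estimate is asymptotically unbiased in the same sense exactly when $nb^4\to0$. The MDP shows neither threshold.

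For bounded $\theta=(s,t,u)$, write $\langle\theta,V\rangle=b\eta$ with $\eta=sf+(N-1)(tf+u)$. The difference between $e^{b\eta}\chi(\|V\|\le a)$ and the fourth Taylor polynomial of $e^{b\eta}$ is at most $C\|V\|^5e^{C(1+N)}+e^{Ca}\chi(|f|>1/b)$. Its expectation is $O(b^5)+o(1/n)$. Hence
$$L_n(\theta)=\tfrac12\|\theta\|^2+bK_3(\theta)+b^2K_4(\theta)+O(b^3)+o(1/a),$$
where $j!\,K_j$ is the $j$-th cumulant of $\eta$. Direct computation gives
$$6K_3=m_3(s^3+3st^2+t^3)+6stu+3t^2u+u^3,$$
$$24K_4(1,0,0)=m_4-3,\qquad24K_4(0,1,0)=4m_4-3.$$
The Legendre transform at $\zeta$ is
$$\tfrac12\|\zeta\|^2-bK_3(\zeta)+b^2\big(\tfrac12\|\nabla K_3(\zeta)\|^2-K_4(\zeta)\big)+O(b^3)+o(1/a).$$
Apply Theorem 2.2 with affine constraints. By (2.7), the transform is taken in $(s,u)$ with $t=0$ for $\mathcal A$, in $(t,u)$ with $s=0$ for $\mathcal A^*$, and in all variables for $\mathcal A\cap\mathcal A^*$. Up to the same error, the three exponents are
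$$\tfrac12-\tfrac{bm_3}6+b^2\Big(\tfrac{m_3^2}8-\tfrac{m_4-3}{24}\Big),\qquad\tfrac12-\tfrac{bm_3}6+b^2\Big(\tfrac{m_3^2+1}8-\tfrac{4m_4-3}{24}\Big),\qquad1-\tfrac{5bm_3}6+O(b^2).$$
The prefactors are $(2\pi a)^{-1/2}$, $(2\pi a)^{-1/2}$ and $(2\pi a)^{-1}$. This proves (3.1) and (3.2).

**Example 3.2. Differentiable functionals.** Let $f$ satisfy A and B. Let $\Psi(P')=\phi(\int f\,dP')$, where $\phi\in C^3(\mathcal H)$. Put $p=\int f\,dP$ and suppose that $\sigma^2=\langle\phi'(p),\Sigma\phi'(p)\rangle>0$. For $x,y>0$,
$$\mathbf P\big(\Psi(\hat P_n)-\Psi(P)\ge b\sigma x,\ \Psi(P_m^*)-\Psi(\hat P_n)\ge c\sigma y\big)=\frac{1+o(1)}{2\pi axy}\,e^{-aI_n(z_n)}.$$
Indeed, at the point $(v_1,v_2)\in\mathcal E$ the two components of $T_n$ are
$$\sigma^{-1}\int_0^1\langle\phi'(p+tbv_1),v_1\rangle\,dt-x,\qquad\sigma^{-1}\int_0^1\langle\phi'(p+bv_1+tcv_2),v_2\rangle\,dt-y.$$
They converge with two derivatives to affine functions. So C holds with $\ell\Gamma\ell^*$ the identity, $\mu=(x,y)$ and $Q=0$.

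**Example 3.3. Omega-square statistics.** Let $P$ be uniform on $[0,1]$. In terms of distribution functions, put
$$\omega_n^2=n\int_0^1(\hat F_n(t)-t)^2dt,\qquad\omega_m^{*2}=m\int_0^1(F_m^*(t)-\hat F_n(t))^2dt.$$
Take $f(x)=\chi(x\le\cdot)\in L_2[0,1]$. This function is bounded, so B holds in the whole range (2.1). The eigenvalues of $\Sigma$ are $(\pi j)^{-2}$, $j\ge1$; let $e_1$ be the first unit eigenvector.

For $x,y>0$, the constraints $\frac12(\pi^2\|v_1\|^2-x^2)\ge0$ and $\frac12(\pi^2\|v_2\|^2-y^2)\ge0$ have the four dominating points $(\pm xe_1/\pi,\pm ye_1/\pi)$. At each of them $\mu=(1,1)$, $\ell\Gamma\ell^*=\mathrm{diag}(x^2,y^2)$, and $Q$ is $\pi^2$ times the identity. The expectation in (2.8) equals $\prod_{j\ge2}(1-j^{-2})^{-1}=2$. Hence
$$\mathbf P\big(\pi^2\omega_n^2\ge ax^2,\ \pi^2\omega_m^{*2}\ge ay^2\big)=\frac{1+o(1)}{\pi axy}\sum_{z\in\mathcal M}e^{-aI_n(z_n)}.$$

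**Example 3.4. Weibull tails.** Let $P(|f|>t)=\exp(-t^\gamma)$ with $0<\gamma\le2$. For $m=n$ and $b=n^{-1/(2+\gamma)}$, condition (1.1) fails while (2.3) holds.

Now let $m\sim n^\beta$ and $a=n^\alpha$, with $0<\alpha<\min(1,\beta)$. Put $\alpha_0=\min\{\beta\gamma/(2+\gamma),\gamma/2\}$. Then B holds for $\alpha<\alpha_0$ and fails for $\alpha>\alpha_0$. To see this, note that $ba^{1/\gamma-1/2}+ca^{1/\gamma}$ decays like a power of $n$ in the first case and grows like a power of $n$ in the second.

In the first case take $x=ry+\log n$. Bernstein's inequality gives $\mathbf P(Y>3(b\sqrt x+cx)x^{1/\gamma})\le3e^{-x}$. For large $n$ this threshold is below $y$ for all $y\in[1,a]$, and B follows.

In the second case, Stirling's formula gives $\mathbf P(|D|\ge(b\sqrt a+ca)/\log n)\ge e^{-Ca}$. Also $P(|f|>a^{1/\gamma})=e^{-a}$. Hence $\mathbf P(Y>a)\ge e^{-Ca}$ for large $n$, and B fails.

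**4. Proofs of Theorems 2.1 and 2.3.** Assume A from now on, and put $\bar\Gamma=\Gamma\oplus1$. Call a sequence of nonnegative variables $\xi=\xi_n$ *negligible* if
$$\mathbf E[e^{r\min(\xi,a)};\xi>\epsilon]=o(b^2)\quad\text{for all }r,\epsilon>0.$$
This property passes to smaller variables, constant multiples and maxima, and hence to sums.

**Lemma 4.1.** *i. The sequence $|D|$ is negligible. If $\xi$ is $|D|$, $Y$ or $\|V\|$, then*
$$\mathbf E[\xi^2;\xi>\epsilon]=o(b^2)\quad\text{for all }\epsilon>0. \tag{4.1}$$
*Also $\mathbf EV=0$, and $b^{-2}\mathbf E\,V\otimes V\to\bar\Gamma$ in trace norm.*

*ii. Condition* B, *negligibility of $Y$, and negligibility of $\|V\|$ are equivalent.*

*iii. Condition* B *holds if $f$ is bounded or if* (2.3) *holds.*

**Proof.** We have $\mathbf ED^2=b^2$ and
$$\mathbf Ee^{rD}=\exp\{\lambda(e^{rc}-1-rc)\}=1+r^2b^2/2+o(b^2).$$
So the nonnegative variable $\cosh(rD)-1-r^2D^2/2$ has expectation $o(b^2)$. On $\{|D|>\epsilon\}$ it exceeds $\kappa e^{r|D|}$. This proves the assertions about $|D|$.

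By A and the Skorokhod representation, the laws of $f$ can be realized by vectors converging in mean square. Hence $\|f(X)\|^2$ is uniformly integrable, and the covariance $\Sigma_n$ of $f(X)$ tends to $\Sigma$ in trace norm. By independence, $\mathbf EV=0$ and $\mathbf E\,V\otimes V=b^2(\Sigma_n\oplus\Sigma_n\oplus1)$.

Put $F=1+\|f(X)\|$ and $\xi=(b+|D|)F$. Then $Y+\|V\|\le C\xi$, and
$$\mathbf E[\xi^2;\xi>\epsilon]\le4b^2\,\mathbf E[F^2;F>K]+K^2\,\mathbf E[(b+|D|)^2;b+|D|>\epsilon/K].$$
Divide by $b^2$ and let $n\to\infty$, then $K\to\infty$. This proves (4.1).

For *ii*, note that
$$\|V\|\le Y+C(b+|D|),\qquad Y\le\sqrt2\,\|W\|+C(b+|D|). \tag{4.2}$$
So $Y$ and $\|V\|$ are negligible together. Negligibility of $Y$ gives B by Markov's inequality. Conversely, assume B and let $r'>r$. For large $n$,
$$b^{-2}\mathbf E[e^{r\min(Y,a)};Y>1]\le e^{r-r'}+\int_1^are^{(r-r')y}dy.$$
The right side is arbitrarily small for large $r'$. The range $\epsilon<Y\le1$ is covered by (4.1).

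For bounded $f$ we have $Y\le C(b+|D|)$, so $Y$ is negligible. Now assume (2.3). Given $r$, choose $K$ so that $nP_n(\|f\|>K/b)\le e^{-2ra}$ for large $n$. The event $\{\|f(X)\|>K/b\}$ then contributes $o(1)$ to $b^{-2}\mathbf E[e^{r\min(Y,a)};Y>\epsilon]$. With $\zeta=1+|D|/b$, its complement contributes at most
$$\epsilon^{-2}\,\mathbf E\big[\zeta^2e^{rK\zeta}\|f(X)\|^2;Y>\epsilon\big].$$
Since $\lambda$ is bounded below, every exponential moment of $\zeta$ is bounded in $n$. By independence the integrand is uniformly integrable. As $\mathbf P(Y>\epsilon)\to0$, the expectation tends to zero. ∎

We need two truncation levels. *In Lemmas 4.2 and 4.3, either $a'=1$, or $a'=a$ and* B *holds.* Define $L$ as $L_n$, with the event $\{\|V\|\le a'\}$ in place of $\{\|V\|\le a\}$. Let $(X_i,N_i)$ be independent copies of $(X,N)$, with corresponding $D_i,W_i,V_i$. Under $\mathbf P_\theta$, let these pairs be independent, each with density
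$$\exp\{\langle\theta,V\rangle-b^2L(\theta)\}\,\chi(\|V\|\le a')$$
with respect to the original law.

**Lemma 4.2.** *For each $R$, uniformly in $\|\theta\|\le R$,*
$$L(\theta)\to\tfrac12\langle\theta,\bar\Gamma\theta\rangle,\qquad\nabla L(\theta)=b^{-2}\mathbf E_\theta V\to\bar\Gamma\theta,\qquad\nabla^2L(\theta)=b^{-2}\mathrm{Cov}_\theta V\to\bar\Gamma,$$
*the last in trace norm. Also $\mathbf E_\theta\|\tilde V\|^3e^{R\|\tilde V\|}=o(b^2)$, where $\tilde V=V-\mathbf E_\theta V$.*

**Proof.** For every $r$,
$$\mathbf E[\|V\|^3e^{r\|V\|};\|V\|\le a']=o(b^2). \tag{4.3}$$
Indeed, the range $\|V\|\le\epsilon$ contributes at most $C\epsilon b^2$. The range $\epsilon<\|V\|\le1$ contributes $o(b^2)$ by (4.1). If $a'=a$, the remaining range contributes $o(b^2)$ by negligibility.

Expand the exponential, bound the remainders by (4.3), and remove the truncation by (4.1). The expectations of $1$, $V$ and $V\otimes V$, each multiplied by $e^{\langle\theta,V\rangle}\chi(\|V\|\le a')$, are then
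$$1+\tfrac12b^2\langle\theta,\bar\Gamma\theta\rangle+o(b^2),\qquad b^2\bar\Gamma\theta+o(b^2),\qquad b^2\bar\Gamma+o(b^2).$$
All the assertions follow from these relations and (4.3). ∎

Let $\ell_n:\mathcal E\to\mathbb R^k$ be linear maps converging in norm to $\ell$, with $\ell\Gamma\ell^*$ nonsingular. The value $k=0$ is allowed. For integers $n'$ and $j$, put
$$\Xi=a^{-1/2}\sum_{i\le n'}(W_i-\mathbf E_\theta W),\qquad U=a^{1/2}\ell_n\Xi.$$
Define a measure $\nu_n(dy,dg)$ on $\mathbb R^k\times\mathcal E$ by
$$\nu_n(\cdot)=a^{k/2}(2\pi m)^{1/2}\,\mathbf P_\theta\Big((U,\Xi)\in\cdot\,,\ \sum_{i\le n'}N_i=j\Big).$$
Let $\gamma_0$ be the centred Gaussian law with covariance (2.6), and put
$$\nu=(2\pi)^{-k/2}\det(\ell\Gamma\ell^*)^{-1/2}\,dy\otimes\gamma_0.$$
For $k=0$, $\nu$ is the centred Gaussian law with covariance $\Gamma$. A unit cube means a translate of $[0,1)^k$.

**Lemma 4.3.** *Fix $R$. The bounds in i and ii hold for large $n$, uniformly in $\|\theta\|\le R$, in $j$ and in the unit cube $\Delta$.*

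*i. If $n/3\le n'\le n$, then $\nu_n(\Delta\times\mathcal E)\le C$.*

*ii. Let $n'=n$, let $F\subset\mathcal E$ be closed, and let $0<\beta<I(F)$. Then*
$$\nu_n(\Delta\times tF)\le Ce^{-\beta t^2}\quad\text{for }1\le t\le R\sqrt a.$$

*iii. Let $\theta=\theta_n$ be bounded, $n'\le n$, $n'/n\to1$, and $j=n'\mathbf E_\theta N$. Then $\int\phi\,d\nu_n\to\int\phi\,d\nu$ for every bounded measurable $\phi$ that is $\nu$-almost everywhere continuous and vanishes for large $\|y\|$.*

**Proof.** *Step 1. The characteristic function.* Put $\varphi(\zeta)=\mathbf E_\theta e^{i\langle\zeta,\tilde V\rangle}$ and $\varrho=(1-|\varphi|^2)^{1/2}$. By Lemma 4.2, uniformly for bounded $\zeta$,
$$\varphi(\zeta)=1-\tfrac12b^2\big(\langle\zeta,\bar\Gamma\zeta\rangle+o(1)\|\zeta\|^2\big). \tag{4.4}$$
Let $V'=(W',D')$ be an independent copy of $V$. Then $\varrho(\zeta)^2=2\mathbf E_\theta\sin^2(\langle\zeta,V-V'\rangle/2)$, so $\varrho$ is even and subadditive. We show that, for each $K$,
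$$\varrho(\ell_n^*\omega,u)^2\ge\kappa\min\{b^2(\|\omega\|^2+u^2),1\}\quad\text{if }\|\omega\|\le K,\ |u|\le\pi/c. \tag{4.5}$$

First let $\omega=0$. Choose $K_0\ge1$ with $P_n(\|f_n\|\le K_0)\ge1/2$, and put $\epsilon=1/(4K_0)$. On the event $\{\|f_n(X)\|\le K_0,|D|\le\epsilon\}$ we have $\|V\|\le1$ for large $n$, so the density of $\mathbf P_\theta$ is bounded below there. Therefore
$$\varrho(0,u)^2\ge\kappa\,\mathbf E\big[1-\cos u(D-D');\ |D|,|D'|\le\epsilon\big].$$
Without the restriction on $D$ and $D'$, the expectation equals
$$1-\exp\{-2\lambda(1-\cos cu)\}\ge\kappa\min(b^2u^2,1).$$
By (4.1), the restriction removes at most
$$4\min\{u^2\mathbf E[D^2;|D|>\epsilon],\ \mathbf P(|D|>\epsilon)\}=o(1)\min(b^2u^2,1).$$
Thus $\varrho(0,u)\ge\kappa\min(b|u|,1)$.

By (4.4), $\varrho(\ell_n^*\omega,0)\le CKb$. Subadditivity now gives (4.5) for $|u|\ge K'$, if $K'$ is a large enough constant. For $|u|\le K'$, (4.5) follows from (4.4) and the nonsingularity of $\ell\Gamma\ell^*$.

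*Step 2. Inversion.* Let $\psi(y)=\int\hat\psi(\omega)e^{i\langle\omega,y\rangle}d\omega$ be integrable, with $\hat\psi$ continuous and compactly supported. For fixed $h\in\mathcal E$,
$$\int\psi(y)e^{i\langle h,g\rangle}d\nu_n=\frac{a^{(k+1)/2}}{\sqrt{2\pi}}\int\!\!\int_{|u|\le\pi/c}\hat\psi(\omega)\,e^{iuc(n'\mathbf E_\theta N-j)}\,\varphi(\ell_n^*\omega+a^{-1/2}h,u)^{n'}\,du\,d\omega. \tag{4.6}$$
By (4.4), $\varrho(a^{-1/2}h,0)^2\le C/n$. Subadditivity gives
$$\varrho(\ell_n^*\omega+a^{-1/2}h,u)^2\ge\tfrac12\varrho(\ell_n^*\omega,u)^2-C/n.$$
So for $|u|\le1/b$, (4.5) gives $|\varphi|^{n'}\le C\exp\{-\kappa a(\|\omega\|^2+u^2)\}$. For $|u|>1/b$ it gives $|\varphi|^{n'}\le Ce^{-\kappa n}|\varphi|^2$.

The largest Poisson probability is at most $C\lambda^{-1/2}$, and the density of $\mathbf P_\theta$ is at most $2e^{Ra}$. By Parseval's identity,
$$\int_{|u|\le\pi/c}|\varphi|^2du\le\frac{2\pi}c\max_l\mathbf P_\theta(N=l)\le\frac{Ce^{Ra}}{c\sqrt\lambda}=\frac{Ce^{Ra}}b.$$
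Since $a=o(n)$, the range $|u|>1/b$ contributes $o(1)$ to (4.6), whatever the size of $m$. Hence (4.6) is bounded.

The function
$$\psi_0(y)=\prod_{i\le k}y_i^{-2}(\sin^2y_i+\sin^2\pi y_i)$$
is admissible as $\psi$ and is strictly positive. Translating it multiplies $\hat\psi_0$ by a factor of modulus one. Taking $h=0$ proves *i*.

Under the assumptions of *iii*, multiply both variables of integration by $\sqrt a$ and use (4.4) with dominated convergence. The limit of (4.6) is
$$(2\pi)^{k/2}\hat\psi(0)\det(\ell\Gamma\ell^*)^{-1/2}e^{-\langle h,\Gamma_0h\rangle/2}=\int\psi(y)e^{i\langle h,g\rangle}d\nu. \tag{4.7}$$

*Step 3. The remaining directions.* Let $\Pi$ be the orthogonal projection onto finitely many eigenvectors of $\Gamma$ with positive eigenvalues. The number $\varepsilon_\Pi=\mathrm{tr}\,(1-\Pi)\Gamma$ can be made arbitrarily small.

Suppose that $n'/n\to1$. Split the summands into two halves, so that $\Xi=\Xi_1+\Xi_2$. If $\|(1-\Pi)\Xi\|\ge x$, then $\|(1-\Pi)\Xi_l\|\ge x/2$ for some $l$. Condition on that half and apply *i* to the other. This gives
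$$\nu_n\big(\Delta\times\{\|(1-\Pi)g\|\ge x\}\big)\le C\sum_{l=1}^2\mathbf P_\theta\big(\|(1-\Pi)\Xi_l\|\ge x/2\big), \tag{4.8}$$
with $C$ independent of $\Pi$ and $x$. By Chebyshev's inequality and Lemma 4.2, the right side is at most $Cx^{-2}(\varepsilon_\Pi+o(1))$.

Apply (4.7) to the functions $\psi_0(y)e^{i\langle\omega,y\rangle}$. By Lévy's theorem, the images of the finite measures $\psi_0\nu_n$ under $(y,g)\mapsto(y,\Pi g)$ converge weakly to the image of $\psi_0\nu$. The suprema of $\psi_0$ over the lattice unit cubes are summable. So by (4.8), replacing $g$ by $\Pi g$ changes the integral of a bounded Lipschitz function by at most $Cx+Cx^{-2}(\varepsilon_\Pi+o(1))$, for any $x>0$. The same is true for the limit measure, because $\Gamma_0\le\Gamma$. Thus $\psi_0\nu_n\to\psi_0\nu$ weakly, which proves *iii*.

*Step 4. Proof of ii.* Take $\beta<\beta'<I(F)$ and put $s=(2\beta')^{1/2}$. The compact set $\mathcal K=\{I\le\beta'\}$ is at distance at least $2\eta>0$ from $F$. Put $M=2(\beta+1)/\eta$, and choose $\Pi$ with $M^2\varepsilon_\Pi<1$.

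The ellipsoid $\Pi\mathcal K\subset\mathcal K$ is the intersection of the half-spaces $\{\langle h,\cdot\rangle\le s\}$ of $\Pi\mathcal E$ with $h\in\Pi\mathcal E$ and $\langle h,\Gamma h\rangle=1$. By compactness, finitely many of these, given by $h_1,\dots,h_J$, have their intersection within distance $\eta$ of $\Pi\mathcal K$. Hence every $g\in tF$ satisfies either $\|(1-\Pi)g\|\ge\eta t$ or $\langle h_l,g\rangle\ge st$ for some $l$.

For the second possibility, put $\theta'=\theta+(sth_l/\sqrt a,0)$, which is bounded. Markov's inequality and a change from $\mathbf P_\theta$ to $\mathbf P_{\theta'}$ give, by *i* applied to $\theta'$,
$$\nu_n(\Delta\times\{\langle h_l,g\rangle\ge st\})\le C\exp\big\{-s^2t^2+a[L(\theta')-L(\theta)-\langle\nabla L(\theta),\theta'-\theta\rangle]\big\}.$$
By Lemma 4.2 the exponent equals $-\beta't^2(1+o(1))$.

For the first possibility we use Theorem 3.1 of Pinelis (1994). It states that, for independent centred vectors $\xi_i$ in a Hilbert space and $r>0$,
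$$\mathbf P\Big(\Big\|\sum\xi_i\Big\|\ge x\Big)\le2\exp\Big\{-rx+\sum\mathbf E\big(e^{r\|\xi_i\|}-1-r\|\xi_i\|\big)\Big\}.$$
Take $\xi_i=(1-\Pi)(W_i-\mathbf E_\theta W)$, $x=\eta t\sqrt a/2$ and $r=Mt/\sqrt a\le MR$. By Lemma 4.2 the exponent is at most
$$-(\beta+1)t^2+\tfrac12M^2t^2(\varepsilon_\Pi+o(1))\le-\beta t^2.$$
Together with (4.8), this proves *ii*. ∎

We now return to the bootstrap. Let $M_i$ be the number of times that the index $i$ is drawn. Since $\sum(M_i-\lambda)=0$,
$$aZ_n=\sum_{i\le n}\big(bf_n(X_i),\,c(M_i-\lambda)f_n(X_i)\big).$$
The vector $(M_i)$ is distributed as $(N_i)$ given $\sum N_i=m$. Hence
$$\mathbf P(Z_n\in\Omega)=\mathbf P\Big(\sum W_i\in a\Omega\ \Big|\ \sum N_i=m\Big),\qquad\mathbf P\Big(\sum N_i=m\Big)\sim(2\pi m)^{-1/2}. \tag{4.9}$$

Assume B, and take $a'=a$, $n'=n$ and $j=m$. Every value of $\sum_{i\ge2}N_i$ has probability at most $Cm^{-1/2}$. So the conditional probability that $\max\|V_i\|>a$ is at most $Cn\mathbf P(\|V\|>a)$. By Lemma 4.1, this is $O(e^{-ra})$ for every $r$.

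Suppose that $\theta=(w,u)$ satisfies $\nabla L_n(\theta)=(z,0)$. Then $n\mathbf E_\theta N=m$, and by convexity $I_n(z)=\langle w,z\rangle-L_n(\theta)$. Since $\sum D_i=0$ on the conditioning event, the change of measure gives
$$\mathbf P(Z_n\in\Omega)=\frac{1+o(1)}{a^{k/2}}\,e^{-aI_n(z)}\int\chi(z+a^{-1/2}g\in\Omega)\,e^{-\sqrt a\langle w,g\rangle}d\nu_n+r_n, \tag{4.10}$$
where $0\le r_n=O(e^{-ra})$ for every $r$.

**Proof of Theorem 2.1.** The operator $\bar\Gamma$ is nonsingular. By Lemma 4.2 and convexity, for $z$ in a bounded set and large $n$, the supremum defining $I_n(z)$ is attained at a point $\theta_n(z)$ of a fixed ball. Moreover, $\theta_n(z)\to(\Gamma^{-1}z,0)$ and $I_n(z)\to I(z)$ uniformly on that set.

It suffices to prove (2.4) for cubes $z_n+a^{-1}\Delta_0$, where $\Delta_0=[0,\delta)^{2d}$, along a subsequence on which $z_n\to z$. Put $w=\Gamma^{-1}z$. Take $k=2d$, and let $\ell_n$ be the identity. By (4.10) and Lemma 4.3*iii*,
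$$\mathbf P(Z_n\in z_n+a^{-1}\Delta_0)=\frac{(1+o(1))\,e^{-aI_n(z_n)}}{(2\pi a)^d\det\Sigma}\int_{\Delta_0}e^{-\langle w,y\rangle}dy.$$
The difference $aI_n(z_n+y/a)-aI_n(z_n)$ lies between $\langle\theta_n(z_n),(y,0)\rangle$ and $\langle\theta_n(z_n+y/a),(y,0)\rangle$. It therefore tends to $\langle w,y\rangle$ uniformly on $\Delta_0$. This proves (2.4).

To obtain (2.5), tile the space by cubes whose diameter is $\delta/(2a)$. The cubes that meet $\Omega$ lie in $\Omega^{\delta/a}$, and those that meet $\Omega^{-\delta/a}$ lie in $\Omega$. Now sum (2.4) over these cubes. ∎

**Proof of Theorem 2.3.** Take $k=0$. Let $F$ be closed, and let $F_\epsilon$ be its closed $\epsilon$-neighbourhood. Since $L_n(0)\le0$ and $\nabla L_n(0)\to0$, (4.9) with $\theta=0$ gives, for large $n$,
$$\mathbf P(Z_n\in F)\le2\nu_n(\sqrt a\,F_\epsilon)+r_n.$$
Apply Lemma 4.3*ii* with $t=\sqrt a$. Compactness of the level sets gives $I(F_\epsilon)\to I(F)$ as $\epsilon\to0$. The upper bound follows.

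For the lower bound, fix $w\in\mathcal E$. By Lemma 4.2 there are $u_n\to0$ such that $\nabla L_n(w,u_n)=(z_n,0)$ for some $z_n$. Then $z_n\to\Gamma w$ and $I_n(z_n)\to I(\Gamma w)$. By Lemma 4.3*iii*, $\nu_n(\|g\|\le M)\ge1/2$ for some $M$ and all large $n$. Hence (4.10) gives the lower bound $-I(\Gamma w)$ for each neighbourhood of $\Gamma w$. A point $z$ with $I(z)<\infty$ is a limit of points $\Pi z\in\Gamma\mathcal E$, and $I(\Pi z)\le I(z)$. This proves *i*.

For *ii*, condition A for indicators shows that $P_n\to P$ setwise. So every vector $f=(f_1,\dots,f_d)$ of functions from $\Phi$ satisfies A. It satisfies B by Lemma 4.1*ii*. The level sets of $\rho_0^2$ are compact, being continuous images of weakly compact subsets of $L_2(P)$. Orthogonal projection in $L_2(P)$ shows that $I(z)$ is the minimum of $\rho_0^2(G_1)+\rho_0^2(G_2)$ subject to $(\int f\,dG_1,\int f\,dG_2)=z$.

We conclude by the usual projective argument (Dembo and Zeitouni, 1993). The lower bound follows from *i* applied to cylindrical neighbourhoods. For the upper bound, a level set disjoint from a closed set $F$ is covered by finitely many open cylinders disjoint from $F$. Apply *i* to the complement of their union. ∎

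**5. Proof of Theorem 2.2.** *The Lagrange system.* Fix $z\in\mathcal M$. By Lemma 4.2 and C, the maps
$$(v,\mu',u)\mapsto\big(\nabla L_n(T_n'(v)^*\mu',u)-(v,0),\ T_n(v)\big)$$
converge with their first derivatives, uniformly near $(z,\mu,0)$. The limit map vanishes at this point, and its derivative there is
$$(h,\xi,u)\mapsto(\Gamma Qh+\Gamma\ell^*\xi-h,\ u,\ \ell h).$$
This is a compact perturbation of an isomorphism, so it is invertible if it is injective.

On its kernel, $u=0$, $\ell h=0$ and $h=\Gamma(Qh+\ell^*\xi)$. Thus $2I(h)=\langle h,Qh+\ell^*\xi\rangle=\langle h,Qh\rangle$. By C*ii*, $h=0$, and then $\xi=0$. The contraction mapping principle now gives the assertions about (2.7). By Lemma 4.2, $I_n(z_n)\to I(z)=I(\Omega)$.

*Localization.* Fix a small $\epsilon>0$. Remove from $\{T\ge-\delta\}$ the open balls of radius $\epsilon/2$ around the points of $\mathcal M$, and call the remaining closed set $F_\delta$. As $\delta\downarrow0$, $I(F_\delta)\to I(F_0)>I(\Omega)$. On any fixed ball, $\{T_n\ge0\}\subset\{T\ge-\delta\}$ for large $n$. By Theorem 2.3, both $F_\delta$ with small $\delta$ and the exterior of a large ball have probability at most $e^{-a(I(\Omega)+\kappa)}$. It therefore suffices to consider the ball of radius $\epsilon$ around each $z_n$.

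Put $\ell_n=T_n'(z_n)$, $\theta=(\ell_n^*\mu_n,u_n)$ and
$$q_n(g)=aT_n(z_n+a^{-1/2}g)-\sqrt a\,\ell_ng.$$
The measure $\nu_n$ is carried by $\{y=\sqrt a\,\ell_ng\}$. By (4.10), the ball contributes $(1+o(1))a^{-k/2}e^{-aI_n(z_n)}J_n+r_n$, where
$$J_n=\int e^{-\langle\mu_n,y\rangle}\,\chi\big(y+q_n(g)\ge0,\ \|g\|<\epsilon\sqrt a\big)\,d\nu_n.$$

*The bounded part of $J_n$.* Uniformly on bounded sets, $q_n(g)\to q(g)=\frac12T''(z)[g,g]$. Enclose the indicator between those of $\{y+q(g)\ge\delta\}$ and $\{y+q(g)\ge-\delta\}$. The boundaries of these sets are $\nu$-null. By Lemma 4.3*iii*, the part of $J_n$ over $\{\|y\|+\|g\|\le M\}$ converges to the integral of $e^{-\langle\mu,y\rangle}\chi(y+q(g)\ge0)$ over the same region with respect to $\nu$. As $M\to\infty$, this integral increases to
$$\frac{\mathbf E\exp\{\frac12\langle\Xi_0,Q\Xi_0\rangle\}}{(2\pi)^{k/2}\det(\ell\Gamma\ell^*)^{1/2}\,\mu_1\cdots\mu_k}. \tag{5.1}$$
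It remains to show that the rest of $J_n$ tends to zero as $M\to\infty$, uniformly in large $n$. This also proves that (5.1) is finite, since the bounded part is bounded in $n$ for each $M$.

*The rest of $J_n$.* On the domain of integration, $\|q_n(g)\|\le C\|g\|^2$, and so $y_i\ge-C\|g\|^2$. Since all $\mu_i>0$, there is a constant $C_1$, independent of small $\epsilon$, such that
$$\langle\mu_n,y\rangle\ge\kappa\|y\|\quad\text{whenever }\|y\|>C_1\|g\|^2.$$
In this region, $\|y\|+\|g\|>M$ forces $\|y\|$ to be large. Summing Lemma 4.3*i* over lattice cubes gives the required bound there.

For the region $\|y\|\le C_1\|g\|^2$, put
$$s(g)=\big(\max\{\langle g,Qg\rangle,0\}+\eta\|g\|^2\big)^{1/2},\qquad F^\eta=\{g:s(g)\ge1,\ \|\ell g\|\le\eta\|g\|\}.$$
We claim that $I(F^\eta)>1/2$ for small $\eta>0$. Otherwise, compactness of $\{I\le1/2\}$ gives a point $g$ with $\ell g=0$ and $\langle g,Qg\rangle\ge1\ge2I(g)$, contrary to C*ii*. Fix such an $\eta$ and a number $\beta$ with $1/2<\beta<I(F^\eta)$.

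Now choose $\epsilon$ so small that, for large $n$, the following two estimates hold throughout the region:
$$-\langle\mu_n,y\rangle\le\langle\mu_n,q_n(g)\rangle\le\tfrac12s(g)^2,\qquad\|\ell g\|\le(C_1\epsilon+\|\ell_n-\ell\|)\|g\|\le\eta\|g\|.$$
The first follows from Taylor's formula, and the second from $y=\sqrt a\,\ell_ng$.

For an integer $t\ge1$, consider the part of the region where $t\le s(g)<t+1$. It is empty unless $t\le C\sqrt a$. On it $g\in tF^\eta$, the integrand is at most $e^{(t+1)^2/2}$, and $y$ lies in one of at most $C(t+1)^{2k}$ lattice unit cubes. By Lemma 4.3*ii*, this part contributes at most
$$C(t+1)^{2k}\exp\{(t+1)^2/2-\beta t^2\}.$$
These bounds are summable in $t$, and in the present region $\|y\|+\|g\|>M$ forces $t$ to be large. Hence $J_n$ converges to (5.1), and (2.8) follows. ∎

**6. Proof of Theorem 2.4.** We add a group of large summands to a Gaussian deviation, at a cost that does not depend on the size of that deviation.

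Suppose that B fails. Along a subsequence there are $r>0$ and $y=y_n\in[1,a]$ such that $\mathbf P(Y>y)>b^2e^{-ry}$. By (4.1), $y\to\infty$. Since $|D|$ is negligible, $\mathbf P(|D|>\epsilon y)=o(b^2e^{-ry})$ for each $\epsilon\in(0,1)$. For small $\epsilon$ and large $n$, (4.2) shows that $\|W\|>y/2$ on $\{Y>y,|D|\le\epsilon y\}$.

Pass to a further subsequence. For one of the $4d$ signed coordinate vectors $e$, the event
$$\mathcal J=\{\langle e,W\rangle>y/(4d),\ |D|\le y\}$$
then has probability $p\ge b^2e^{-ry}/(8d)$. For large $n$ we have $\|V\|>1$ on $\mathcal J$.

Put $l=\lceil a/y\rceil$. Then $a\le ly\le2a$ and $l=o(a)$. For large $n$,
$$\binom nl p^l\ge\Big(\frac{a\,e^{-ry}}{8dl}\Big)^l\ge e^{-2ra}. \tag{6.1}$$

Fix $l$ indices and values in $\mathcal J$ for their pairs $(X_i,N_i)$. These pairs contribute at least $a/(4d)$ to $\langle e,\sum W_i\rangle$. For the total count to be $m$, the other $n'=n-l$ counts must add up to an integer $j$ with $c(j-n'\lambda)=av$, where $|v|\le2$.

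Let $\sigma^2=\langle e,\Gamma e\rangle$. Fix $x>0$ and put $z=x\Gamma e/\sigma^2$, so that $\langle e,z\rangle=x$ and $I(z)=x^2/(2\sigma^2)$. We use Lemmas 4.2 and 4.3 with $a'=1$ and $k=0$, which do not require B. As in the proof of Theorem 2.1, there is a bounded $\theta$ with $\nabla L(\theta)=(n/n')(z,v)$. It satisfies $n'\mathbf E_\theta W=az$ and $n'\mathbf E_\theta N=j$.

Lemma 4.3*iii* applies to every sequence of admissible values of $v$. So for some $M$ and all large $n$, $\nu_n(\|g\|\le M)\ge1/2$ uniformly in $v$. Undoing the change of measure, we find that the $n'$ remaining pairs satisfy
$$\max\|V_i\|\le1,\qquad\sum N_i=j,\qquad\Big\|\sum W_i-az\Big\|\le M\sqrt a$$
with probability at least
$$\tfrac12(2\pi m)^{-1/2}\exp\{-a(I(z)+v^2/2+o(1))\}. \tag{6.2}$$

Different choices of the $l$ indices give disjoint events, because these are exactly the indices with $\|V_i\|>1$. From (4.9), (6.1) and (6.2),
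$$\limsup_{n\to\infty}a^{-1}\log\mathbf P\Big(\langle e,Z_n\rangle\ge x+\frac1{8d}\Big)\ge-\frac{x^2}{2\sigma^2}-2r-2.$$
The upper bound in (2.2) would make the left side at most $-(x+1/(8d))^2/(2\sigma^2)$. These two bounds contradict each other when $x>16d\sigma^2(r+1)$. ∎
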